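\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\vt}{{\vartriangle}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\inL}{\xrightarrow[n\to\infty]{\mathrm{(d)}}}
\newcommand{\inP}{\xrightarrow[n\to\infty]{\mathbb{P}}}

\begin{document}

\title[Transition density of bifurcating Markov chains]{A short proof of asymptotic normality for the kernel estimator of the transition density in bifurcating Markov chains}
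\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Bitseki Penda's central limit theorem for the kernel estimator of the transition density of a bifurcating Markov chain, for the same bandwidths, ergodic rates and initial laws. One second moment bound shows that the numerator has nearly the characteristic function of a Poisson integral, and the Gaussian limit follows by dominated convergence. The same bound handles the denominator. No martingale limit theorem and no moment of order higher than two is used.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a short proof of the main result of Bitseki Penda \cite[Theorem 4.2]{B23}, which is Theorem \ref{thm:main} below. The other limit theorems of \cite{B23} are obtained along the way. We start with the model and the hypotheses.

\subsection{Bifurcating Markov chains}
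Let $S=\R^d$ with $d\geq1$. All functions are Borel. We write $\langle\lambda,g\rangle=\int g\,d\lambda$ and $\|g\|_\infty=\sup|g|$. The norms $\|g\|_1$ and $\|g\|_2$, and the spaces $L^1$ and $L^2$, refer to the Lebesgue measure.

Let $\G_k=\{0,1\}^k$ be the $k$-th generation of the binary tree $\T=\bigcup_{k\geq0}\G_k$, with $\G_0=\{\emptyset\}$, and let $\T_n=\G_0\cup\dots\cup\G_n$. The daughters of $u\in\T$ are $u0$ and $u1$. Let $\nu$ be a probability measure on $S$ and $\Pp$ a probability kernel from $S$ to $S^2$. The following model is due to Guyon \cite{Guyon}.

\begin{defi}
An $S$-valued process $X=(X_u,u\in\T)$ is a bifurcating Markov chain (BMC) with initial law $\nu$ and kernel $\Pp$ if $X_\emptyset$ has law $\nu$ and if, for each $k\geq0$, given $\Hh_k=\sigma(X_u,u\in\T_k)$, the pairs $(X_{u0},X_{u1})$, $u\in\G_k$, are independent with respective laws $\Pp(X_u,\cdot)$.
\end{defi}

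Throughout, $X$ is such a process and $X_u^\vt=(X_u,X_{u0},X_{u1})$. For a finite set $A\subset\T$, a function $g$ on $S$ and a function $f$ on $S^3$, put
\[
M_A(g)=\sum_{u\in A}g(X_u),\qquad M_A(f)=\sum_{u\in A}f(X_u^\vt),
\]
and $\Pp f(y)=\int f(y,y_0,y_1)\,\Pp(y,dy_0,dy_1)$. Let $\Qq(y,\cdot)$ be the average of the two marginals of $\Pp(y,\cdot)$. When $g$ is non-negative or the terms are integrable, the definition gives the first identity below for $k\geq1$, and the second follows by induction:
\begin{equation}\label{eq:mean}
\E[M_{\G_k}(g)\,|\,\Hh_{k-1}]=2M_{\G_{k-1}}(\Qq g),\qquad
\E[M_{\G_k}(g)]=2^k\langle\nu,\Qq^kg\rangle.
\end{equation}

\subsection{Assumptions on the law of the chain}

\begin{hyp}\label{hyp:erg}
There are a probability measure $\mu$ on $S$, a number $\alpha\in(0,1)$ and a function $V:S\to[0,\infty)$ such that $\sup_{k\geq0}\langle\nu,\Qq^k(V^2)\rangle<\infty$ and, for every bounded $g:S\to\R$ and every $k\geq0$,
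\begin{equation}\label{eq:erg}
|\Qq^kg-\langle\mu,g\rangle|\leq\alpha^k\,\|g\|_\infty V.
\end{equation}
\end{hyp}

Letting $k\to\infty$ in \eqref{eq:erg}, for $g$ and for $\Qq g$, shows that $\mu$ is $\Qq$-invariant.

\begin{hyp}\label{hyp:den}
The kernels $\Pp$ and $\Qq$ and the measure $\mu$ have Lebesgue densities $\Pp(y,y_0,y_1)$, $\Qq(y,y_0)$ and $\mu(y)$, all bounded by a constant $C_0$.
\end{hyp}

We write $\mu^\vt$ both for the density $\mu(y)\Pp(y,y_0,y_1)$ on $S^3$ and for the corresponding probability measure. Thus $\langle\mu^\vt,f\rangle=\langle\mu,\Pp f\rangle$.

\begin{rem}
These hypotheses follow from those of \cite{B23}. Assumption \ref{hyp:den} restates Assumptions 1.5 and 1.8 there. Assumptions 1.2 and 1.3 there give \eqref{eq:erg}, up to a constant which we absorb in $V$. They also place $V$ in a vector space $F\subset L^1(\nu)$ which is stable under squaring, and in which each sequence $(\Qq^kg)_{k\geq0}$ is dominated by one element of $F$. Taking $g=V^2$ gives $\sup_k\langle\nu,\Qq^k(V^2)\rangle<\infty$.
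\end{rem}

Section \ref{sec:est} introduces the estimators. The results on the numerator are stated in Section \ref{sec:num}. The main theorem is stated in Section \ref{sec:quot}, where we also compare the method with earlier work. The heart of the proof is Section \ref{sec:proof}. Section \ref{sec:end} concludes, using the classical bias estimate proved in Section \ref{sec:app}.

\section{The kernel estimators}\label{sec:est}

We observe $(X_u^\vt,u\in\A_n)$, where either $\A_n=\G_n$ for all $n\geq1$ or $\A_n=\T_n$ for all $n\geq1$. Fix a point $z=(x,x_0,x_1)\in S^3$, a function $K_0:S\to\R$ with $\int K_0=1$, and bandwidths $h=h_n>0$. With $K(y,y_0,y_1)=K_0(y)K_0(y_0)K_0(y_1)$, the estimators of \cite{B23} are
\begin{gather*}
\widehat\mu_{\A_n}(x)=\frac1{|\A_n|h^d}\sum_{u\in\A_n}K_0\Big(\frac{x-X_u}h\Big),\qquad
\widehat\mu^\vt_{\A_n}(z)=\frac1{|\A_n|h^{3d}}\sum_{u\in\A_n}K\Big(\frac{z-X_u^\vt}h\Big),\\
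\widehat\Pp_{\A_n}(z)=\widehat\mu^\vt_{\A_n}(z)\big/\widehat\mu_{\A_n}(x),
\end{gather*}
where the quotient is set to $0$ if its denominator vanishes. The rate of convergence is
\[
r_n=(|\A_n|h_n^{3d})^{1/2},
\]
and the smoothed densities are
\[
\mu_h(x)=\int_SK_0(w)\,\mu(x-hw)\,dw,\qquad
\mu^\vt_h(z)=\int_{S^3}K(w)\,\mu^\vt(z-hw)\,dw.
\]

\section{Consistency and asymptotic normality of the numerator}\label{sec:num}

\begin{hyp}\label{hyp:band}\leavevmode
\begin{itemize}
\item[(i)] $h_n=2^{-n\gamma}$, where $0<\gamma<1/(3d)$ and $2\alpha^2<2^{3d\gamma}$.
\item[(ii)] $K_0\in L^1\cap L^2$. In the case $\A_n=\T_n$, the function $K_0$ is also bounded.
\end{itemize}
\end{hyp}

In particular $h_n\to0$, $r_n\to\infty$ and $(2\alpha^2)^nh_n^{3d}\to0$. The first theorem describes the random part of the error.

\begin{thm}\label{thm:fluct}
Suppose that Assumptions \ref{hyp:erg}, \ref{hyp:den} and \ref{hyp:band} hold and that $\mu^\vt$ is continuous at $z$. Then
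\begin{align}
r_n\big(\widehat\mu^\vt_{\A_n}(z)-\mu^\vt_h(z)\big)&\inL\Nn\big(0,\|K_0\|_2^6\,\mu^\vt(z)\big),\label{eq:num}\\
r_n\big(\widehat\mu_{\A_n}(x)-\mu_h(x)\big)&\inP0.\label{eq:den}
\end{align}
\end{thm}

The proof is in Section \ref{sec:proof}. Multiplying \eqref{eq:num} by $(|\A_n|/|\G_n|)^{1/2}$, which tends to $1$ or $\sqrt2$, gives \cite[Theorem 3.3]{B23}. To remove the bias we use the regularity conditions of \cite[Assumption 3.4]{B23}.

\begin{hyp}\label{hyp:reg}
There are $s>0$ and $L<\infty$ such that, with $\ell=\lfloor s\rfloor$:
\begin{itemize}
\item[(i)] Each $\varphi\in\{\mu,\mu^\vt\}$ is $\ell$ times differentiable in each coordinate direction $e_j$, and $|\partial_j^\ell\varphi(y+te_j)-\partial_j^\ell\varphi(y)|\leq L|t|^{s-\ell}$ for all $y$ and all $t\in\R$.
\item[(ii)] $\int_S|w|^s|K_0(w)|\,dw<\infty$, and $\int_\R w_j^kK_0(w)\,dw_j=0$ for $1\leq k\leq\ell$ and $1\leq j\leq d$.
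\item[(iii)] $\gamma>1/(2s+3d)$, so that $r_nh_n^s\to0$.
\end{itemize}
\end{hyp}

\begin{thm}\label{thm:num}
Suppose that Assumptions \ref{hyp:erg}, \ref{hyp:den} and \ref{hyp:band} hold. If $\mu^\vt$ is continuous at $z$, then $\widehat\mu^\vt_{\A_n}(z)\to\mu^\vt(z)$ in probability. If Assumption \ref{hyp:reg} holds, then for every $z$,
\[
r_n\big(\widehat\mu^\vt_{\A_n}(z)-\mu^\vt(z)\big)\inL\Nn\big(0,\|K_0\|_2^6\,\mu^\vt(z)\big).
\]
\end{thm}

This is \cite[Theorem 3.5]{B23}. It is proved in Section \ref{sec:end}.

\begin{rem}
We do not need the condition $K_0\in L^4$ of \cite{B23}. On the other hand, we have spelled out two conditions that \cite{B23} uses in its proofs without listing them in its statements.

The first is continuity at the point of estimation, which enters there through Bochner's lemma. It is automatic under Assumption \ref{hyp:reg}, by Lemma \ref{lem:bias}.

The second is the boundedness of $K_0$, invoked in the proof of \cite[Lemma 8.1]{B23}. We use it only for the term $u=\emptyset$ when $\A_n=\T_n$, and for that term it cannot simply be dropped. Indeed, let $X_\emptyset=y\neq x$ be deterministic, take a bounded kernel with compact support, and modify it on a countable set so that $K_0((x-y)/h_n)=4^n$. No integral condition is affected. Almost surely the numerator is unchanged for large $n$, while the denominator gains a term tending to infinity. Hence $\widehat\Pp_{\T_n}(z)\to0$ in probability, whatever the value of $\Pp(z)$.
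\end{rem}

\section{Consistency and asymptotic normality of the quotient}\label{sec:quot}

We can now state the main result, which is \cite[Lemma 4.1 and Theorem 4.2]{B23}.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{hyp:erg}, \ref{hyp:den} and \ref{hyp:band} hold, and let $z=(x,x_0,x_1)$ with $\mu(x)>0$. If $\mu$ is continuous at $x$ and $\mu^\vt$ at $z$, then $\widehat\Pp_{\A_n}(z)\to\Pp(z)$ in probability. If Assumption \ref{hyp:reg} holds, then
\[
\sqrt{|\A_n|h_n^{3d}}\,\big(\widehat\Pp_{\A_n}(z)-\Pp(z)\big)\inL
\Nn\Big(0,\|K_0\|_2^6\,\frac{\Pp(z)}{\mu(x)}\Big).
\]
\end{thm}

The proof is completed in Section \ref{sec:end}.

\begin{rem}[Earlier proofs]
The proof in \cite{B23} follows Bitseki Penda and Delmas \cite{BD1,BD3}. It cuts the tree at an intermediate generation and applies the martingale central limit theorem to the sums over the resulting subtrees. This requires two remainder estimates, the convergence of a bracket containing the covariances between generations, and fourth moment bounds adapted from \cite{BD1,BD3}, with separate cases according to the sign of $2\alpha^2-1$.

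Another known method is to center each term given the mother, as in Guyon \cite[Theorem 19]{Guyon}. Bitseki Penda and Olivier \cite{BO} use it for Nadaraya--Watson estimators with an ergodic rate below $1/2$. It also rests on the martingale central limit theorem, and one has to treat a compensator, a bracket and a Lindeberg condition. In the proof below, a single application of Lemma \ref{lem:var} takes the place of these three steps.
\end{rem}

\begin{rem}[Origin of the ideas]
Replacing a characteristic function $\phi$ by $\ee^{\phi-1}$ is the classical method of accompanying infinitely divisible laws \cite{GK}. For its conditional form and the related principle of conditioning, see Brown and Eagleson \cite{BE} and Jakubowski \cite{Jak}. Lemma \ref{lem:var} is a version of Guyon's second moment computation \cite{Guyon}, combined with the observation, used in \cite{BD3,B23}, that one step of $\Qq$ makes a localized function uniformly small. What we add is their combination in Lemma \ref{lem:poisson}, which we have not seen used for BMCs. No result of these works is assumed below.
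\end{rem}

\section{Proof of Theorem \ref{thm:fluct}}\label{sec:proof}

Increasing $\alpha$ preserves \eqref{eq:erg}. Since $1<2^{3d\gamma}<2$, we may therefore assume that
\[
1<2\alpha^2<2^{3d\gamma}.
\]
For $g:S\to\mathbb C$ in $L^1\cap L^2$, put
\[
\tilde g=g-\langle\mu,g\rangle\qquad\text{and}\qquad
\|g\|_{(n)}=2^{n/2}\|g\|_2+(2\alpha)^n\|g\|_1.
\]
In the next two lemmas, $C$ depends only on the objects in Assumptions \ref{hyp:erg} and \ref{hyp:den}. Since $\Qq(g^2)\leq C_0\|g\|_2^2$ for real $g$, we have
\begin{equation}\label{eq:L2}
\langle\nu,\Qq^k(|g|^2)\rangle\leq C_0\|g\|_2^2\qquad(k\geq1).
\end{equation}

\begin{lem}\label{lem:var}
For all $n\geq1$ and $g\in L^1\cap L^2$, we have
$\sum_{k=1}^n\E|M_{\G_k}(\tilde g)|\leq C\|g\|_{(n)}$.
\end{lem}

\begin{proof}
We may take $g$ real. Let $k\geq1$. Given $\Hh_{k-1}$, a sum $M_{\G_k}(\varphi)$ consists of the independent terms $\varphi(X_{u0})+\varphi(X_{u1})$, $u\in\G_{k-1}$. Bounding their conditional variances by their conditional second moments, and using $(a+b)^2\leq2a^2+2b^2$ and \eqref{eq:mean}, we get
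\[
\E[M_{\G_k}(\varphi)^2]\leq4\,\E[M_{\G_{k-1}}(\Qq\varphi)^2]+2^{k+1}\langle\nu,\Qq^k(\varphi^2)\rangle.
\]
Starting from $\varphi=\tilde g$ and iterating down to the root gives
\[
\E[M_{\G_k}(\tilde g)^2]\leq2^{k+1}\sum_{j=0}^k2^j\big\langle\nu,\Qq^{k-j}\big((\Qq^j\tilde g)^2\big)\big\rangle.
\]
The term $j=0$ of the sum is at most $4C_0\|g\|_2^2$, by \eqref{eq:L2} and $\langle\mu,g\rangle^2\leq C_0\|g\|_2^2$. For $j\geq1$, apply \eqref{eq:erg} to $\Qq g$, which is bounded by $C_0\|g\|_1$ and has the same $\mu$-mean as $g$. This gives $|\Qq^j\tilde g|\leq C_0\|g\|_1\alpha^{j-1}V$, so the $j$-th term is at most $C(2\alpha^2)^j\|g\|_1^2$. As $2\alpha^2>1$, we obtain
\[
\E[M_{\G_k}(\tilde g)^2]\leq C\big(2^k\|g\|_2^2+(2\alpha)^{2k}\|g\|_1^2\big).
\]
Take square roots and sum the two geometric series over $k\leq n$.
\end{proof}

Let $\B_n=\A_n\setminus\{\emptyset\}$. Thus $\B_n=\G_m\cup\dots\cup\G_n$, with $m=n$ or $m=1$. The next lemma compares the triangles $(X^\vt_u,u\in\B_n)$ with a Poisson point process of intensity $|\B_n|\mu^\vt$.

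\begin{lem}\label{lem:poisson}
Let $f:S^3\to\R$ be such that $\psi=\Pp(\ee^{\ii f}-1)$ belongs to $L^1\cap L^2$. Then, for all $n\geq1$,
\[
\Big|\E\big[\ee^{\ii M_{\B_n}(f)}\big]-\exp\big(|\B_n|\langle\mu^\vt,\ee^{\ii f}-1\rangle\big)\Big|
\leq C\big(\|\psi\|_{(n)}^2+\|\psi\|_{(n)}\big).
\]
\end{lem}

\begin{proof}
For complex numbers $a,b$ with non-positive real parts, Taylor's formula gives
\begin{equation}\label{eq:exp}
|\ee^a-1-a|\leq|a|^2/2\qquad\text{and}\qquad|\ee^a-\ee^b|\leq|a-b|.
\end{equation}
Since $|1+\psi|\leq1$, we have $\operatorname{Re}\psi\leq0$. In particular $c_k=\exp(2^k\langle\mu,\psi\rangle)$ satisfies $|c_k|\leq1$. By conditional independence,
\[
\Phi_k:=\E\big[\ee^{\ii M_{\G_k}(f)}\,\big|\,\Hh_k\big]=\prod_{u\in\G_k}\big(1+\psi(X_u)\big).
\]
For numbers in the closed unit disc, $|\prod a_u-\prod b_u|\leq\sum|a_u-b_u|$. Together with \eqref{eq:exp}, this yields
\begin{equation}\label{eq:step}
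|\Phi_k-c_k|\leq\big|\Phi_k-\ee^{M_{\G_k}(\psi)}\big|+\big|\ee^{M_{\G_k}(\psi)}-c_k\big|
\leq M_{\G_k}(|\psi|^2)+|M_{\G_k}(\tilde\psi)|.
\end{equation}
Put $Z_k=\prod_{j=m}^k\ee^{\ii M_{\G_j}(f)}$, with $Z_{m-1}=1$. As $Z_{k-1}$ is $\Hh_k$-measurable and has modulus one,
\[
\big|\E[Z_k]-c_k\E[Z_{k-1}]\big|=\big|\E[Z_{k-1}(\Phi_k-c_k)]\big|\leq\E|\Phi_k-c_k|.
\]
By induction on $k$, and then by \eqref{eq:step}, \eqref{eq:mean} and \eqref{eq:L2},
\[
\Big|\E[Z_n]-\prod_{k=m}^nc_k\Big|\leq\sum_{k=m}^n\E|\Phi_k-c_k|
\leq C_0\,2^{n+1}\|\psi\|_2^2+\sum_{k=1}^n\E|M_{\G_k}(\tilde\psi)|.
\]
The left-hand side is the quantity to be bounded, because $\langle\mu,\psi\rangle=\langle\mu^\vt,\ee^{\ii f}-1\rangle$. Lemma \ref{lem:var} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluct}]
For $v\in S^3$ and $y\in S$, define
\[
f_n(v)=\frac1{r_n}K\Big(\frac{z-v}h\Big),\qquad
g_n(y)=\frac{h^{2d}}{r_n}K_0\Big(\frac{x-y}h\Big),
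\]
and let $\tilde f_n=f_n-\langle\mu^\vt,f_n\rangle$. The left-hand sides of \eqref{eq:num} and \eqref{eq:den} are $M_{\A_n}(\tilde f_n)$ and $M_{\A_n}(\tilde g_n)$. If $\A_n=\T_n$, then $K_0$ is bounded and the root contributes $O(1/r_n)$ to each sum. So in both cases it suffices to treat the sums over $\B_n$.

Since $r_n\geq2^{n/2}h^{3d/2}$, a change of variables gives
\begin{equation}\label{eq:small}
\|g_n\|_{(n)}\leq h^d\,\|K_0\|_2+\big((2\alpha^2)^nh^{3d}\big)^{1/2}\|K_0\|_1\longrightarrow0.
\end{equation}
By Lemma \ref{lem:var}, $\E|M_{\B_n}(\tilde g_n)|\to0$, which proves \eqref{eq:den}.

Now fix $t\in\R$. Integrating over the two daughters and using $\Pp\leq C_0$, we get
\[
|\Pp(\ee^{\ii tf_n}-1)|\leq|t|\,\Pp|f_n|\leq|t|\,C_0\|K_0\|_1^2\,|g_n|.
\]
By \eqref{eq:small}, the error in Lemma \ref{lem:poisson} for $f=tf_n$ therefore tends to $0$. Multiplying by $\exp(-\ii t|\B_n|\langle\mu^\vt,f_n\rangle)$, which has modulus one, we find that
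\[
\E\big[\ee^{\ii tM_{\B_n}(\tilde f_n)}\big]=\exp\big(|\B_n|\langle\mu^\vt,\ee^{\ii tf_n}-1-\ii tf_n\rangle\big)+o(1).
\]
After the substitution $v=z-hw$, the exponent on the right equals
\[
\frac{|\B_n|}{|\A_n|}\int_{S^3}r_n^2\Big(\ee^{\ii tK(w)/r_n}-1-\frac{\ii tK(w)}{r_n}\Big)\,\mu^\vt(z-hw)\,dw.
\]
The prefactor tends to $1$. The integrand tends to $-t^2K(w)^2\mu^\vt(z)/2$, and by \eqref{eq:exp} it is dominated by the integrable function $C_0^2t^2K^2/2$. Hence the exponent tends to $-t^2\|K_0\|_2^6\,\mu^\vt(z)/2$, and L\'evy's continuity theorem gives \eqref{eq:num}.
\end{proof}

\section{Proof of Theorems \ref{thm:num} and \ref{thm:main}}\label{sec:end}

By dominated convergence, $\mu^\vt_h(z)\to\mu^\vt(z)$ if $\mu^\vt$ is continuous at $z$, and $\mu_h(x)\to\mu(x)$ if $\mu$ is continuous at $x$. Since $r_n\to\infty$, the two consistency statements follow from Theorem \ref{thm:fluct}.

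Under Assumption \ref{hyp:reg}, Lemma \ref{lem:bias} shows that both densities are continuous and that both biases are $O(h^s)=o(1/r_n)$. So \eqref{eq:num} and \eqref{eq:den} hold with $\mu^\vt(z)$ and $\mu(x)$ in place of $\mu_h^\vt(z)$ and $\mu_h(x)$. This proves Theorem \ref{thm:num}.

Finally, let $\mu(x)>0$. On the event $\{\widehat\mu_{\A_n}(x)\neq0\}$, whose probability tends to $1$,
\[
r_n\big(\widehat\Pp_{\A_n}(z)-\Pp(z)\big)
=\frac{r_n\big(\widehat\mu^\vt_{\A_n}(z)-\mu^\vt(z)\big)-\Pp(z)\,r_n\big(\widehat\mu_{\A_n}(x)-\mu(x)\big)}{\widehat\mu_{\A_n}(x)}.
\]
In probability, the second term of the numerator tends to $0$ and the denominator tends to $\mu(x)$. By Slutsky's lemma the limit law is centered Gaussian, with variance $\|K_0\|_2^6\,\mu^\vt(z)/\mu(x)^2=\|K_0\|_2^6\,\Pp(z)/\mu(x)$. This proves Theorem \ref{thm:main}. \qed

\section{Appendix}\label{sec:app}

The following deterministic estimate is standard. We include its proof because Assumption \ref{hyp:reg} gives smoothness only in one coordinate at a time.

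\begin{lem}\label{lem:bias}
Under Assumptions \ref{hyp:den} and \ref{hyp:reg}, the densities $\mu$ and $\mu^\vt$ are continuous, and
$|\mu_h(x)-\mu(x)|+|\mu_h^\vt(z)-\mu^\vt(z)|=O(h^s)$.
\end{lem}

\begin{proof}
Let $(\varphi,J,a,q)$ be $(\mu,K_0,x,d)$ or $(\mu^\vt,K,z,3d)$. In both cases $\varphi$ is bounded, $\int J=1$, and $J$ satisfies Assumption \ref{hyp:reg}(ii) on $\R^q$. By Taylor's formula in the $j$-th coordinate,
\begin{equation}\label{eq:taylor}
|\varphi(y+te_j)-\varphi(y)-T_{j,y}(t)|\leq L|t|^s,
\end{equation}
where $T_{j,y}$ is a polynomial of degree at most $\ell$ with no constant term. These polynomials are bounded on $[-1,1]$ by $2\|\varphi\|_\infty+L$, so their coefficients are bounded uniformly in $j$ and $y$. Hence $|\varphi(y+te_j)-\varphi(y)|\leq C|t|^{\min(s,1)}$ for all $y$ and $|t|\leq1$, and $\varphi$ is continuous.

For $w\in\R^q$, let $y(j)=a-h(w_1,\dots,w_{j-1},0,\dots,0)$. Changing one coordinate at a time and using \eqref{eq:taylor}, we get
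\[
\Big|\varphi(a-hw)-\varphi(a)-\sum_{j=1}^qT_{j,y(j)}(-hw_j)\Big|\leq qL\,h^s|w|^s.
\]
Each function $J(w)T_{j,y(j)}(-hw_j)$ is integrable. Since $y(j)$ does not depend on $w_j$, integrating first in $w_j$ shows that its integral is zero. Therefore
\[
\Big|\int J(w)\varphi(a-hw)\,dw-\varphi(a)\Big|\leq qL\,h^s\int|w|^s|J(w)|\,dw.\qedhere
\]
\end{proof}

\end{document}
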